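\documentclass[reqno]{amsart}
\newcommand{\C}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{coll}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\centerline{\textsc{\large An entropy power inequality for maxima}}
\centerline{\textsc{\large with max stable laws as extremizers}}
\vspace{0.3in}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} The entropy power inequality for sums of independent random variables is an equality exactly for normal laws. We prove an analogue for maxima. Let $\alpha>0$, and let $X_1,\dots,X_n$, $n\ge2$, be independent, with finite entropies and distribution functions $F_i$ such that $(-\log F_i)^{1/\alpha}$ is convex. Then
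\[e^{-\alpha H(X_1\vee\dots\vee X_n)}\le e^{-\alpha H(X_1)}+\dots+e^{-\alpha H(X_n)},\]
with equality exactly for Weibull laws of index $\alpha$ with a common right extremity. The case $\alpha=1$ covers all log-concave densities. Without convexity the inequality holds with an explicit correction factor, which is sharp. A linear form of the inequality has the Gumbel and Fr\'echet laws as extremizers. For $\alpha\ge1$, under the convexity assumption, we also prove the analogue of the Artstein--Ball--Barthe--Naor and Madiman--Barron inequalities, and its extension to R\'enyi entropies of order $p>1$ and to $k$-th extremes of Poisson processes. Under the same assumptions, if no variable dominates, the total variation distance from the maximum to the Weibull type is at most a multiple of the deficit, uniformly in $n$.

\medskip
\noindent{\bf Keywords:} Entropy power inequality, Max stable laws, Monotonicity of entropy, R\'enyi entropy, Stability, Extreme order statistics.

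\medskip
\noindent{\bf MSC 2020 classification:} 60G70, 94A17, 60E15.

\section{Introduction, Definitions and Preliminary Lemmata}

Let $X_1,\dots,X_n$ be independent random variables (rvs) with distribution functions (dfs) $F_1,\dots,F_n$, and let $M=M_n=X_1\vee\dots\vee X_n$. For independent and identically distributed (iid) rvs, every nondegenerate limit of $(M_n-b_n)/a_n$ is max stable. Up to type, it is one of
\[
\Phi_\alpha(x)=e^{-x^{-\alpha}}\ (x>0),\qquad \Psi_\alpha(x)=e^{-|x|^\alpha}\ (x<0),\qquad \Lambda(x)=e^{-e^{-x}},
\]
the Fr\'echet, Weibull and Gumbel laws (see Resnick, 1987). These are the types of
\[G_\xi(z)=\exp\{-(1+\xi z)^{-1/\xi}\},\qquad 1+\xi z>0,\]
for $\xi=1/\alpha$, $\xi=-1/\alpha$ and $\xi=0$, respectively. The entropy of a rv $X$ with probability density function (pdf) $f$ is $H(X)=-\int f\log f$. We call it finite if $\int f|\log f|<\infty$.

The information theoretic account of the central limit theorem has two parts. The first is that the entropy of normalized sums converges (Barron, 1986). The second is an inequality which explains why it increases: $e^{2H}$ is superadditive over independent sums, with equality only for normal laws (Shannon, 1948; Stam, 1959). Artstein, Ball, Barthe and Naor (2004), Madiman and Barron (2007) and Madiman and Ghassemi (2019) extended this entropy power inequality to overlapping sums. The extension gives the increase at every step.

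Ravi and Saeb (2014) took up both convergence and increase for maxima. They considered convergence for nonincreasing pdfs, and observed that the entropy increases for the uniform and exponential laws but not for the normal law. Saeb (2014, 2024) and Johnson (2020) studied convergence further. In this article our interest is in the second part. We look for an inequality, valid for rvs with different laws, whose extremizers are the max stable laws.

We know of no earlier inequality of this kind. The closest results concern differences. For iid log-concave vectors in $\mathbb R^d$, Pandis (2027, Corollary 2.5) shows that $H(X_1-X_2,\dots,X_1-X_n)\le(n-1)H(X_1)+d\log n$. Conditioning $M$ on these differences gives $H(M)\ge H(X_1)-d\log n$. This contains the case of (\ref{epi}) below in which $\alpha=1$ and the rvs have a common log-concave pdf. The bound of Fu and Li (2026) for the difference of two vectors with different laws has an additional mismatch term.

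Three of our tools come from earlier work. Lemma \ref{formula} is a variant of the formula $H(X)=1-E\log(f/F)(X)$ used by Johnson (2020). The entropy of a truncated law was studied by Ebrahimi (1996), Di Crescenzo and Longobardi (2002), and Fradelizi, Gavalakis and Rapaport (2026). The classes $\C_\xi$ below are defined by the convex transform order of van Zwet (1964). The main new steps are Lemmata \ref{sandwich} and \ref{identity}, which relate $H(M)$ to the information that $M$ carries about the index attaining it.

\subsection{Some definitions and preliminary results}
All dfs are absolutely continuous. We write $l(F)$ and $r(F)$ for the extremities of $F$, and $T$ for a standard exponential rv. Fix a real $\xi$. For a rv $X$ with df $F$ and pdf $f$, put
\[
L=-\log F,\qquad \rho=f/F,\qquad \sigma=L^{1+\xi}/\rho,\qquad x(s)=F^{-1}(e^{-s}).
\]
Then $L(X)$ is standard exponential, and $s\mapsto x(s)$ carries Lebesgue measure on $(0,\infty)$ to $\rho(x)dx$ on $\{F>0\}$. For $G_\xi$ we have $\sigma\equiv1$, so $\sigma$ is a local scale parameter. Replacing $F$ by $F^\theta$ multiplies $\sigma$ by $\theta^\xi$. Let
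\[c_\xi(u)=1-(1+\xi)E\log(T-\log u),\qquad 0<u\le1.\]

\begin{lem}\label{formula}
The entropy of $X$ is finite iff $\log\sigma(X)$ is integrable. In that case, for $t\le\infty$ with $F(t)>0$,
\[H(X\mid X\le t)=c_\xi(F(t))+E(\log\sigma(X)\mid X\le t).\]
\end{lem}
\begin{proof}
We have $-\log(f/F(t))=\log\sigma+(L-L(t))-(1+\xi)\log L$. Given $X\le t$, the rv $L(X)-L(t)$ is standard exponential.
\end{proof}

In particular, $c_\xi(u)$ is the entropy of $G_\xi$ truncated at its $u$-th quantile.

\begin{defn}
The \emph{truncation excess} of a rv $X$ with finite entropy is
\[
\eps_\xi(X)=\sup_{t\le\infty:\,F(t)>0}F(t)\Big\{\big[H(X\mid X\le t)-H(X)\big]-\big[c_\xi(F(t))-c_\xi(1)\big]\Big\}.
\]
\end{defn}

By Lemma \ref{formula}, $\eps_\xi(X)=\sup_t\tau(t)\in[0,\infty)$, where
\[\zeta=\log\sigma-E\log\sigma(X),\qquad \tau(t)=E(\zeta(X);X\le t).\]
Since $c_{-1}\equiv1$, we have $\eps_{-1}(X)=0$ iff $H(X\mid X\le t)\le H(X)$ for all $t$.

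\begin{defn}
We write $X\in\C_\xi$ if $X$ has the law of $\varphi(Z)$, where $Z$ has df $G_\xi$ and $\varphi$ is convex and strictly increasing on $\{z:1+\xi z>0\}$.
\end{defn}

\begin{lem}\label{class}
\begin{itemize}
\item[(i)] If $X\in\C_\xi$, then $\sigma$ is nondecreasing on $(l(F),r(F))$. If also $H(X)$ is finite, then $\eps_\xi(X)=0$.
\item[(ii)] $X\in\C_{-1/\alpha}$ iff $L^{1/\alpha}$ is convex on $\{F>0\}$. In particular, $\C_{-1}$ consists of the rvs with log-concave df.
\item[(iii)] For $\alpha\ge1$, the class $\C_{-1/\alpha}$ is closed under independent maxima.
\end{itemize}
\end{lem}
\begin{proof}
Differentiating $F(\varphi(z))=G_\xi(z)$ gives $\sigma(\varphi(z))=\varphi'(z)$, which proves (i). For (ii), the inverse of $\varphi$ is $\alpha(1-L^{1/\alpha})$ on $(l(F),r(F))$. Note that a convex function decreasing to $0$ is strictly decreasing where it is positive, and stays convex when extended by $0$ to the right. For (iii), the function $L^{1/\alpha}$ of the maximum is the $\ell^\alpha$ norm of the nonnegative convex functions $L_i^{1/\alpha}$.
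\end{proof}

A \emph{fractional partition} is a family of nonempty sets $S\subset\{1,\dots,n\}$ with weights $\beta_S>0$ such that $\sum_{S\ni i}\beta_S=1$ for each $i$. Examples are the singletons with weight $1$, and the sets of size $n-1$ with weight $1/(n-1)$. Let $M_S=\bigvee_{i\in S}X_i$. From now on $F,L,\rho,\sigma$ refer to $M$ unless stated otherwise, and $F_S,L_S,\rho_S,\sigma_S,\zeta_S,\tau_S$ refer to $M_S$. We put $F_\emptyset\equiv1$.

On $\{F>0\}$ we have $L=\sum\beta_SL_S$ and $\rho=\sum\beta_S\rho_S$. Hence
\[q_S=\beta_S\rho_S/\rho,\qquad \bar q_S=\beta_SL_S/L\]
define two probability vectors at almost every value of $M$. Let $J$ be a random set with $P(J=S\mid M)=q_S(M)$, so that
\begin{equation}\label{joint}
P(J=S,\ M\in dx)=\beta_Sf_S(x)F_{S^c}(x)\,dx.
\end{equation}
For singletons, $J$ may be taken to be the index attaining the maximum. Put
\[\pi_S=P(J=S),\qquad K=-E\log\bar q_J(M).\]
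We write $H(J)$ and $H(J\mid M)$ for discrete entropies, $I(J;M)=H(J)-H(J\mid M)$ for mutual information, and $D(\cdot\|\cdot)$ for relative entropy.

\begin{lem}\label{sandwich}
We have $H(J\mid M)\le K\le H(J)$. If $K=H(J\mid M)$, then $\beta_SL_S=\pi_SL$ on $\{F>0\}$ for every $S$.
\end{lem}
\begin{proof}
Let $Q_S(s)=\int_0^sq_S(x(u))du$. When $F(x)>0$,
\begin{equation}\label{Q}
\beta_SL_S(x)=\int_x^\infty q_S\rho=Q_S(L(x)).
\end{equation}
Thus $\bar q_S(x(s))=Q_S(s)/s$ is the running average of $q_S(x(s))$. Sets with $\pi_S=0$ have $Q_S\equiv0$ and may be discarded.

First, $K-H(J\mid M)=E\,D(q(M)\|\bar q(M))\ge0$. Equality forces $Q_S'(s)=Q_S(s)/s$ almost everywhere. Then $Q_S$ is linear, and its slope is $\pi_S$.

For the upper bound consider
\[\Theta(s)=\sum_SQ_S(s)\log\frac{Q_S(s)}{\pi_Ss}=s\,D\big(\bar q(x(s))\,\|\,\pi\big).\]
The $Q_S$ are nondecreasing and Lipschitz, so $\Theta$ is absolutely continuous on compact subsets of $[0,\infty)$. Since $\sum Q_S(s)=s$,
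\[\Theta'(s)=\sum_Sq_S(x(s))\log\frac{\bar q_S(x(s))}{\pi_S}\quad\text{almost everywhere}.\]
With $C=\max_S\log(1/\pi_S)$ we have $\Theta'\le C$ and $0\le\Theta(s)\le Cs$. Integration by parts gives
\[H(J)-K=\int_0^\infty\Theta'(s)e^{-s}ds=\int_0^\infty\Theta(s)e^{-s}ds\ge0.\qedhere\]
\end{proof}

\begin{lem}\label{identity}
If the $X_i$ have finite entropies, then so do $M$ and all $M_S$, and
\begin{equation}\label{id}
H(M)=\sum_S\pi_S\{H(M_S)+\xi\log\beta_S\}+(1+\xi)K-H(J\mid M)+\sum_S\beta_SR_S,
\end{equation}
where $R_S=E\{\zeta_S(M_S)F_{S^c}(M_S)\}\ge-\eps_\xi(M_S)$.
\end{lem}
\begin{proof}
From the definitions, almost surely,
\[\log\sigma(M)=\log\sigma_J(M)+\xi\log\beta_J-(1+\xi)\log\bar q_J(M)+\log q_J(M).\]
If the $M_S$ in the partition have finite entropies, every term on the right is integrable, by (\ref{joint}) and Lemma \ref{sandwich}. Using this first with singletons, for each subfamily of the $X_i$, proves the finiteness claim. By (\ref{joint}) and Lemma \ref{formula},
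\[E(\log\sigma_S(M);J=S)=\pi_S\{H(M_S)-c_\xi(1)\}+\beta_SR_S.\]
Taking expectations now gives (\ref{id}). If $S^c$ is empty, then $R_S=0$. Otherwise independence and $E\zeta_S(M_S)=0$ give
\begin{equation}\label{R}
R_S=E(\zeta_S(M_S);M_S>M_{S^c})=-E\tau_S(M_{S^c})\ge-\eps_\xi(M_S).\qedhere
\end{equation}
\end{proof}

Section 2 states the main results and Section 3 proves them. The appendix lists the known results that we use.

\section{Main Results}

Throughout, $X_1,\dots,X_n$ are independent and $n\ge2$. Put
\[N_\alpha(X)=e^{-\alpha H(X)}.\]
The exponent is negative because Weibull laws contract under maxima. As in Shannon's inequality, the first theorem is a lower bound for the entropy of the output.

\begin{thm}\label{TEPI}
Let $\alpha>0$, write $\eps=\eps_{-1/\alpha}$, and let the $X_i$ have finite entropies.
\begin{itemize}
\item[(a)] For every fractional partition,
\begin{equation}\label{univ}
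N_\alpha(M)\le\exp\Big\{\alpha\sum_S\beta_S\,\eps(M_S)\Big\}\sum_S\beta_SN_\alpha(M_S).
\end{equation}
\item[(b)] If every $X_i\in\C_{-1/\alpha}$, then
\begin{equation}\label{epi}
N_\alpha(X_1\vee\dots\vee X_n)\le N_\alpha(X_1)+\dots+N_\alpha(X_n).
\end{equation}
Equality holds iff $F_i(x)=\Psi_\alpha((x-b)/a_i)$ for some real $b$ and $a_1,\dots,a_n>0$. If also $\alpha\ge1$, then for every fractional partition
\begin{equation}\label{frac}
N_\alpha(M)\le\sum_S\beta_SN_\alpha(M_S).
\end{equation}
\item[(c)] The factor in (\ref{univ}) is sharp. For every $\eps_0>0$ there is a sequence of independent pairs $(X,Y)$ along which $\eps(X)\to\eps_0$, $\eps(Y)=0$ and
\[N_\alpha(X\vee Y)/\{N_\alpha(X)+N_\alpha(Y)\}\to e^{\alpha\eps_0}.\]
\end{itemize}
\end{thm}

\begin{rem}
\begin{enumerate}
\item With $\alpha=1$, (\ref{epi}) and (\ref{frac}) hold for all log-concave pdfs (Theorem \ref{known}(i)). By reflection they hold for minima of lifetimes with increasing failure rates and finite entropies.
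\item By (c), if the shape assumption is dropped, (\ref{epi}) fails even with a constant factor.
\item Inequalities (\ref{epi}) and (\ref{frac}) hold with $\alpha=2$ for independent suprema of countable Gaussian families, provided the suprema are finite and have pdfs of finite entropy. To see this, let $\mathcal N$ be the standard normal df, $V=-\log(1-\mathcal N)$, $h=V'$ and $m(x)=h(x)-x>0$. Then $h'=hm$. The function $2V-h/m$ vanishes at $-\infty$ and has derivative $h''/m^2\ge0$, by Theorem \ref{gauss}(i). Hence $2VV''\ge(V')^2$, so $(-\log\mathcal N)^{1/2}$ is convex and decreasing. Theorem \ref{gauss}(ii) and Lemma \ref{class}(ii) now put the suprema in $\C_{-1/2}$.
\end{enumerate}
\end{rem}

Our second theorem corresponds to the linear form of Shannon's inequality due to Lieb (1978). It reaches all three types.

\begin{thm}\label{TLin}
Let $\xi\ge-1$ and let the $X_i$ have finite entropies. Let $J$ be the index attaining the maximum, and $\pi_i=P(J=i)$. Then
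\begin{equation}\label{lin}
H(M)\ge\sum_i\pi_iH(X_i)+\xi H(J\mid M)-\sum_i\eps_\xi(X_i).
\end{equation}
\begin{itemize}
\item[(a)] If $\xi>-1$, every $X_i\in\C_\xi$ and every $\pi_i>0$, then equality holds iff the $F_i$ are positive powers of one df of the type of $G_\xi$.
\item[(b)] If $\xi=-1$ and $n=2$, then for every $X_1$ the difference between the two sides has infimum $0$ over all $X_2$ of the type of $\Psi_1$.
\end{itemize}
\end{thm}

\begin{rem}
\begin{enumerate}
\item On the Gumbel class $\C_0$, (\ref{lin}) reads $H(M)\ge\sum\pi_iH(X_i)$.
\item In the Fr\'echet case one might expect $e^{\alpha H}$ to be superadditive, but this is false. Translate the second of two Fr\'echet rvs towards $-\infty$. Then $H(J)\to0$, and (\ref{id}) gives $H(M)\to H(X_1)$.
\item By (b), for $\xi=-1$ the truncation excess is the smallest possible correction for each individual law.
\end{enumerate}
\end{rem}

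The same classes answer the question of when the entropy of iid maxima increases to its limit. This case needs only Lemma \ref{formula}.

\begin{coll}\label{mono}
Let $\xi$ be real, and let $X_1,X_2,\dots$ be iid in $\C_\xi$ with finite entropy. Put $Z_n=n^{-\xi}\{M_n-F_1^{-1}(e^{-1/n})\}$. Then $H(Z_n)$ is strictly increasing, unless $F_1$ is of the type of $G_\xi$, when it is constant. If $H(Z_n)$ is bounded, then $Z_n$ converges in law to a rv of the type of $G_\xi$, and $H(Z_n)$ converges to the entropy of that rv.
\end{coll}

\begin{rem}
For the uniform, exponential and Pareto$(\alpha)$ laws take $\xi=-1$, $0$ and $1/\alpha$. In each case $\sigma_1$ is a multiple of $e^{-s}\{s/(1-e^{-s})\}^{1+\xi}$, where $s=L_1$. Its logarithmic derivative in $s$ is $-1+(1+\xi)\{1/s-1/(e^s-1)\}$, and the term in braces ranges over $(0,1/2)$. So the law lies in $\C_\xi$ iff $\xi\le1$.

This explains the monotone examples in Theorem 2.1 of Ravi and Saeb (2014). Their Pareto example does need $\alpha\ge1$. Indeed,
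\[H(Z_n)=1-\frac1n-\log\alpha+(1+\xi)\Big(\sum_{j\le n}\frac1j-\log n\Big)\]
exceeds its limit by $(\xi-1)/(2n)+O(n^{-2})$, which is eventually positive when $\alpha<1$.
\end{rem}

The next theorem shows that near equality in (\ref{epi}) makes $M$ nearly Weibull. Let $d_{TV}$ denote half the $L^1$ distance between pdfs.

\begin{thm}\label{TStab}
Let $\alpha\ge1$ and $0<c\le1/3$. Let the $X_i\in\C_{-1/\alpha}$ have finite entropies, with $N_\alpha(X_i)\le(1-c)\sum_jN_\alpha(X_j)$ for every $i$. Put
\[\Delta=\log\frac{\sum_iN_\alpha(X_i)}{N_\alpha(M)}.\]
Then there is a rv $Y$ of the type of $\Psi_\alpha$ with $d_{TV}(M,Y)\le1100\,\Delta/c^2$.
\end{thm}

\begin{rem}
\begin{enumerate}
\item The bound is free of $n$ and $\alpha$. Consider a triangular array whose rows satisfy the assumptions with fixed $\alpha$ and $c$. If the deficits $\Delta$ tend to $0$, the suitably normalized row maxima converge to $\Psi_\alpha$ in total variation. No domain of attraction condition is assumed.
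\item The linear order cannot be improved in general. Take $\alpha=1$, $F_1=\Psi_1$ and $F_2=\Psi_1(\cdot+\eta)$, and let $\eta\downarrow0$. Then $\Delta=(1-e^{-\eta})\log2$, and the pdf of $M$ is $1+o(1)$ on $(-\eta,0)$. A law of the type of $\Psi_1$ at distance $o(1)$ from $M$ has pdf $0$ or $2+o(1)$ there. So the distance is at least of order $\eta$.
\end{enumerate}
\end{rem}

Finally we consider R\'enyi entropies and $k$-th extremes. Let $H_p=(1-p)^{-1}\log\int f^p$ for $0<p<\infty$, $p\ne1$, and $H_1=H$. For a df $F$ and $k\ge1$, let
\[F^{(k)}=F\sum_{j=0}^{k-1}\frac{(-\log F)^j}{j!}\quad\text{on }\{F>0\}.\]
This is the df of the $k$-th largest point of a Poisson process with intensity $\rho$. Taking maxima of independent rvs corresponds to superposing their processes. We have $F^{(1)}=F$, and $G_\xi^{(k)}$ is the limit law of $k$-th extremes of iid samples.

\begin{thm}\label{TRenyi}
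Put $a=1+p(k-1)+(1-1/\alpha)(p-1)$, and suppose that either
\begin{itemize}
\item[(i)] $\alpha\ge1$ and $a\ge1$, or
\item[(ii)] $0<\alpha\le1$, $k=1$ and $a>0$.
\end{itemize}
Consider a fractional partition for which every $M_S\in\C_{-1/\alpha}$ and every $H_p(F_S^{(k)})$ is finite. Then, with $e^{-\infty}=0$,
\[e^{-\alpha H_p(F^{(k)})}\le\sum_S\beta_S\,e^{-\alpha H_p(F_S^{(k)})}.\]
Equality holds for the Weibull laws in Theorem \ref{TEPI}(b).
\end{thm}

\begin{rem}
For $\alpha\ge1$, case (i) includes all $p\ge1$ and all $k$. For $\alpha=1$ it includes all $p>0$. In case (ii), the condition $a>0$ only says that $H_p(\Psi_\alpha)$ is finite. We do not decide the remaining cases, such as $k=1$, $\alpha>1$, $p<1$. Nor do we decide whether (\ref{frac}) and Theorem \ref{TStab} hold for $\alpha<1$, where Lemma \ref{class}(iii) is not available.
\end{rem}

The last two theorems need three more lemmata. Let $\chi_p(y)=(y^{p-1}-1)/(p-1)$ and $\chi_1=\log$. Each $\chi_p$ is increasing, and $y\chi_p(y)$ is convex and vanishes at $0$.

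\begin{lem}\label{point}
Let $\alpha\ge1$, $\xi=-1/\alpha$, $A_S>0$ and $B^\alpha=\sum\beta_SA_S^\alpha$. At almost every point where $\rho>0$,
\[\chi_p\Big(\frac1{B\sigma}\Big)\le\sum_{S:\,q_S>0}q_S\,\chi_p\Big(\frac1{A_S\sigma_S}\Big).\]
\end{lem}

\begin{lem}\label{cov}
Let $u$ and $W$ be nondecreasing, with $W$ bounded and $Eu(X)=0$. Then
\[E\{u(X)W(X)\}\ge Eu(X)^-\cdot\inf_{m}E|W(X)-m|.\]
\end{lem}

\begin{lem}\label{tv}
Let $-1\le\xi<0$, and let $\varphi$ and $Z$ be as in the definition of $\C_\xi$. Then $d_{TV}(\varphi(Z),Z+b)\le3E|\log\varphi'(Z)|$ for some real $b$.
\end{lem}

\section{Proofs}

\begin{proof}[\textbf{Proof of Theorem \ref{TEPI} (a)}]
Take $\xi=-1/\alpha$. In Lemma \ref{sandwich}, use the lower bound for $K$ if $\alpha\ge1$ and the upper bound if $\alpha<1$. In both cases,
\[\alpha\{(1+\xi)K-H(J\mid M)\}\ge-H(J)+\min(\alpha,1)\,I(J;M).\]
Multiplying (\ref{id}) by $\alpha$ therefore gives
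\begin{equation}\label{master}
-\log N_\alpha(M)\ge\sum_S\pi_S\log\frac{\pi_S}{\beta_SN_\alpha(M_S)}+\min(\alpha,1)\,I(J;M)+\alpha\sum_S\beta_SR_S.
\end{equation}
Let $\Sigma=\sum\beta_SN_\alpha(M_S)$ and $w_S=\beta_SN_\alpha(M_S)/\Sigma$. The first sum in (\ref{master}) equals $D(\pi\|w)-\log\Sigma$. Since $D(\pi\|w)\ge0$, $I(J;M)\ge0$ and $R_S\ge-\eps(M_S)$, we get (\ref{univ}).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{TEPI} (b)}]
Both inequalities follow from (a) and Lemma \ref{class}. Suppose equality holds in (\ref{epi}). All $R_i\ge0$, so (\ref{master}) forces $\pi=w$, $I(J;M)=0$ and $R_i=0$. With Lemma \ref{sandwich} this gives
\begin{equation}\label{rigid}
\pi_i>0\text{ and }R_i=0\text{ for all }i,\qquad K=H(J\mid M).
\end{equation}

We show, for any $\xi$ and $X_i\in\C_\xi$, that (\ref{rigid}) makes the $F_i$ powers of one df of the type of $G_\xi$. By Lemma \ref{sandwich}, $F_i=F^{\pi_i}$ on $\{F>0\}$, and hence everywhere by continuity. Thus
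\[0=R_i=\operatorname{Cov}\big(\zeta_i(X_i),F_i(X_i)^{1/\pi_i-1}\big).\]
On $(l(F_i),r(F_i))$ the first function is nondecreasing. The second is strictly increasing, because $\pi_i<1$. By Theorem \ref{known}(iii), $\sigma_i$ is constant, so the convex map defining $X_i$ is affine. This proves the claim.

For $\xi=-1/\alpha$ these are the stated Weibull laws. They do give equality, since $N_\alpha(\Psi_\alpha^\theta)=\theta N_\alpha(\Psi_\alpha)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{TEPI} (c)}]
Let $X$ have law $\Psi_\alpha$ with probability $1-\eta$, and be uniform on $(0,e^{-\eps_0/\eta})$ with probability $\eta$. Let $Y$ have df $\Psi_\alpha^\theta$. Then $X\vee Y$ is the same mixture as $X$, with $\Psi_\alpha^{1+\theta}$ in place of $\Psi_\alpha$. The components have disjoint supports. So, as $\eta\downarrow0$,
\[H(X)\to H(\Psi_\alpha)-\eps_0,\qquad H(X\vee Y)\to H(\Psi_\alpha^{1+\theta})-\eps_0.\]
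The ratio in (c) tends to $(1+\theta)e^{\alpha\eps_0}/(\theta+e^{\alpha\eps_0})$. This tends to $e^{\alpha\eps_0}$ as $\theta\to\infty$.

It remains to find $\eps(X)$. For $x<0$,
\[\sigma_X(x)=\alpha^{-1}\{1-|x|^{-\alpha}\log(1-\eta)\}^{1+\xi}.\]
On the uniform part, $\log\sigma_X=(1+\xi)\log L_X-L_X-\log\eta-\eps_0/\eta$. Hence
\[\log\sigma_X(X)+\log\alpha+(\eps_0/\eta)1_{\{X>0\}}\to0\quad\text{in }L^1.\]
It follows that $\tau_X(t)=\eps_0\{F_X(t)-P(0<X\le t)/\eta\}+o(1)$, uniformly in $t$. Therefore $\eps(X)\to\eps_0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{TLin}}]
For singletons, (\ref{id}) reads
\[H(M)-\sum_i\pi_iH(X_i)-\xi H(J\mid M)=(1+\xi)\{K-H(J\mid M)\}+\sum_iR_i.\]
Lemmata \ref{sandwich} and \ref{identity} give (\ref{lin}).

In (a), equality is equivalent to (\ref{rigid}), which we have shown to imply the stated form. Conversely, for powers of one df of the type of $G_\xi$, we have $q=\bar q$ and every $\sigma_i$ is constant. So (\ref{rigid}) holds.

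In (b) we have $R_2=0$. By (\ref{R}), the difference between the two sides is $\eps_{-1}(X_1)-E\tau_1(X_2)$. The function $\tau_1$ is bounded and continuous, and $X_2$ can be concentrated near any point. So the infimum is $0$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{mono}}]
Let $x_1(s)=F_1^{-1}(e^{-s})$ and $v(s)=\sigma_1(x_1(s))$. Then $v$ is nonincreasing, $x_1'(s)=-v(s)s^{-1-\xi}$, and $M_n$ has the law of $x_1(T/n)$. Hence, using Lemma \ref{formula},
\[H(Z_n)=c_\xi(1)+E\log v(T/n),\qquad Z_n\overset{d}{=}\int_T^1v(u/n)u^{-1-\xi}du.\]
The first expression is nondecreasing in $n$. Two consecutive values agree only if the monotone function $v$ is constant.

By monotone convergence, $H(Z_n)\to c_\xi(1)+\log v(0+)$. If this is finite, then $Z_n$ converges in law to $v(0+)\int_T^1u^{-1-\xi}du$. The last integral has df $G_\xi$, whose entropy is $c_\xi(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{point}}]
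Put $y=1/(B\sigma)$, $y_S=1/(A_S\sigma_S)$ and $w_S=\beta_S(A_S/B)^\alpha$. Summing over the sets with $q_S>0$, the relation $\rho=\sum\beta_S\rho_S$ becomes
\[y=\sum_St_Sy_S,\qquad t_S=\bar q_S^{\,1-1/\alpha}w_S^{1/\alpha},\qquad q_S=t_Sy_S/y.\]
By H\"older's inequality, $\sum t_S\le1$. Since $y\chi_p(y)$ is convex and vanishes at $0$, we get $y\chi_p(y)\le\sum t_Sy_S\chi_p(y_S)$. Now divide by $y$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{cov}}]
Write $u,W$ for $u(X),W(X)$. Let $A=\{u>y\}$ have probability in $(0,1)$. There is an $m$ with $W\ge m$ on $A$ and $W\le m$ on $A^c$. Hence
\begin{align*}
\operatorname{Cov}(1_A,W)&=P(A)P(A^c)\{E(|W-m|\mid A)+E(|W-m|\mid A^c)\}\\
&\ge P(A)P(A^c)\,E|W-m|.
\end{align*}
Bound the last factor by its infimum and integrate over $y$. The left side integrates to $E(uW)$. With $u'$ an independent copy of $u$,
\[\int P(u>y)P(u\le y)\,dy=\tfrac12E|u-u'|\ge\tfrac12E|u|=Eu^-.\qedhere\]
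\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{tv}}]
Let $\delta=E|\log\varphi'(Z)|$. The pdf $g$ of $Z$ is bounded and unimodal; call its mode $z_0$. Define a bi-Lipschitz map $\psi$ of the line by $\psi(z_0)=z_0$ and
\[\psi'=\min\{2,\max(1/2,\varphi')\}\]
on the domain of $\varphi$, with $\psi'=1$ elsewhere. The set $\{1/2\le\varphi'\le2\}$ is an interval, and on it $\varphi-\psi$ equals a constant $b$. By Markov's inequality,
\[d_{TV}(\varphi(Z),\psi(Z)+b)\le\delta/\log2.\]

Next, a change of variable and the triangle inequality give
\[2d_{TV}(\psi(Z),Z)\le\int|\psi'-1|g+\int|g(\psi^{-1}(x))-g(x)|\,dx.\]
A point $y$ lies between $x$ and $\psi^{-1}(x)$ iff $x$ lies between $y$ and $\psi(y)$. So, with $|dg|$ the variation measure of $g$, the last integral is at most
\[\int|\psi(y)-y|\,|dg|(y)\le\int\Big|\int_{z_0}^y|\psi'-1|\Big|\,|dg|(y)=\int|\psi'-1|g.\]
The equality uses Fubini's theorem and unimodality. Finally $|\psi'-1|\le|\log\varphi'|/\log2$ on the domain of $\varphi$. Hence $d_{TV}(\psi(Z),Z)\le\delta/\log2$, and the result follows since $2/\log2<3$.
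\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{TStab}}]
Let $\xi=-1/\alpha$ and $\kappa=c/(4e)$. We may assume $\Delta\le2\kappa^2$, since otherwise the bound exceeds $1$.

\emph{Reduction to two variables.} Let $\Sigma=\sum N_\alpha(X_i)$, and give index $i$ the weight $N_\alpha(X_i)/\Sigma$. The indices can be split into two groups with total weights $w_1,w_2\ge c$. Indeed, either one index has weight in $[c,1-c]$, or adding indices one at a time reaches a total in $[c,2c]$.

Let $U_1,U_2$ be the maxima of the two groups. They lie in $\C_{-1/\alpha}$, and $N_\alpha(U_j)\le w_j\Sigma$ by (\ref{epi}). In the rest of this proof, subscripts and $J$ refer to the pair $(U_1,U_2)$. From (\ref{master}),
\begin{equation}\label{deficit}
\Delta\ge D(\pi\|w)+I(J;M)+R_1+R_2=E\,D(q(M)\|w)+R_1+R_2,
\end{equation}
and all the terms are nonnegative.

\emph{The two laws overlap.} By Pinsker's inequality, $2E(q_j(M)-w_j)^2\le\Delta$. Hence
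\[\int_0^1|q_j(x(s))-w_j|\,ds\le e\sqrt{\Delta/2}\le c/4.\]
So $Q_j$ increases by at least $c/4$ on each of $[0,1/2]$ and $[1/2,1]$, while $Q_j(1)\le1$. By (\ref{Q}), $F_j(x(s))=e^{-Q_j(s)}$. For $j=1,2$ we obtain
\[P(U_j>x(\tfrac12))\ge\kappa,\qquad F_j(x(\tfrac12))-F_j(x(1))\ge\kappa,\qquad P(U_j\le x(1))\ge\kappa.\]
Therefore $E|F_2(U_1)-m|\ge\kappa^2$ and $E|F_1(U_2)-m|\ge\kappa^2$ for every $m$. Lemma \ref{cov} and (\ref{deficit}) now give
\begin{equation}\label{neg}
E\zeta_1(U_1)^-+E\zeta_2(U_2)^-\le\Delta/\kappa^2.
\end{equation}

\emph{The local scale of $M$ is nearly constant.} Let $A_j=\exp\{-E\log\sigma_j(U_j)\}$ and $B^\alpha=A_1^\alpha+A_2^\alpha$. Lemma \ref{point} with $p=1$ gives $\log(B\sigma)\ge\sum_jq_j\zeta_j$. By (\ref{joint}) and (\ref{neg}),
\[E\{\log(B\sigma(M))\}^-\le\Delta/\kappa^2.\]
By Lemma \ref{formula},
\[E\log(B\sigma(M))=\frac1\alpha\log\frac{N_\alpha(U_1)+N_\alpha(U_2)}{N_\alpha(M)}\le\Delta.\]
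Hence $E|\log(B\sigma(M))|\le3\Delta/\kappa^2$.

Now $BM\in\C_\xi$ has the law of $\varphi(Z)$, where $\varphi'(Z)$ has the law of $B\sigma(M)$. Lemma \ref{tv} gives
\[d_{TV}(M,(Z+b)/B)\le9\Delta/\kappa^2=144e^2\Delta/c^2\le1100\,\Delta/c^2.\qedhere\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{TRenyi} (i)}]
We begin with a reduction that serves for both cases. Let $\xi=-1/\alpha$ and $\omega(s)=s^{a-1}e^{-ps}$. The pdf of $F^{(k)}$ is $L^{k-1}e^{-L}\rho/(k-1)!$, and its $p$-th power is a constant multiple of $\sigma^{1-p}\omega(L)\rho$. The same holds for each $F_S$. It follows, directly also when $p=1$, that
\[H_p(F_S^{(k)})=H_p(G_\xi^{(k)})-\log A_S,\]
where $A_S\in(0,\infty)$ is determined by
\begin{equation}\label{AS}
\int\chi_p(y_S)\,\omega(L_S)\rho_S\,dx=0,\qquad y_S=\frac1{A_S\sigma_S}.
\end{equation}
Put $B^\alpha=\sum\beta_SA_S^\alpha$ and $y=1/(B\sigma)$. The theorem asserts that $H_p(F^{(k)})\ge H_p(G_\xi^{(k)})-\log B$, that is,
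\begin{equation}\label{goal}
\int\chi_p(y)\,\omega(L)\rho\,dx\le0.
\end{equation}
For Weibull laws with a common right extremity, all $y_S\equiv1$ and $y\equiv1$. This gives the equality statement.

Now assume (i). By Lemma \ref{point}, it suffices to show that $\int\chi_p(y_S)d\nu\le0$ for each $S$, where $\nu(dx)=\omega(L)\rho_S\,dx$ on $(l(F),r(F_S))$. We may assume that this interval is nonempty. Let $\mu(dx)=\omega(L_S)\rho_S\,dx$ and $\Omega(s)=\int_s^\infty\omega$. Since $\rho_S\le\rho$,
\[\nu(-\infty,x]\le\Omega(L(x)),\qquad \mu(-\infty,x]=\Omega(L_S(x)).\]
As $a\ge1$, the function $\omega$ is log-concave, so $\omega/\Omega$ is nondecreasing. Since $L\ge L_S$, almost everywhere on the interval,
\[\frac{d}{dx}\log\nu(-\infty,x]\ge\rho_S\frac{\omega(L)}{\Omega(L)}\ge\rho_S\frac{\omega(L_S)}{\Omega(L_S)}=\frac{d}{dx}\log\mu(-\infty,x].\]
Integrating from $x$ to $r(F_S)$ shows that, after normalization, $\nu$ is stochastically larger than $\mu$. The function $\chi_p(y_S)$ is nonincreasing, and its $\mu$-integral is $0$ by (\ref{AS}). Hence its $\nu$-integral is at most $0$.
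\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{TRenyi} (ii)}]
For $p=1$ the proof of Theorem \ref{TEPI}(a) applies, since it uses only that the $M_S$ in the partition have finite entropies. Let $p\ne1$. Here $a-1=(1+\xi)(p-1)$ and $1+\xi\le0$.

Put $\lambda_S=(B/A_S)^\alpha$ and $w_S=\beta_S/\lambda_S$. Then
\[\sum w_S=1,\qquad \rho=\sum w_S\lambda_S\rho_S,\qquad L=\sum w_S\lambda_SL_S.\]
Terms with $\rho_S=0$ are read as $0$ in the next two displays. From the definitions,
\[B^{1-p}\rho^p=y^{p-1}L^{a-1}\rho,\qquad B^{1-p}(\lambda_S\rho_S)^p=\lambda_S^a\,y_S^{p-1}L_S^{a-1}\rho_S.\]
Jensen's inequality for the convex function $t\mapsto t^p/(p-1)$ therefore gives
\begin{align*}
\chi_p(y)L^{a-1}\rho\le{}&\sum_Sw_S\lambda_S^a\,\chi_p(y_S)L_S^{a-1}\rho_S\\
&+\frac1{p-1}\Big(\sum_Sw_S\lambda_S^aL_S^{a-1}\rho_S-L^{a-1}\rho\Big).
\end{align*}
Multiply by $F^p$ and integrate. The left side becomes the integral in (\ref{goal}).

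Each term of the first sum becomes a positive multiple of
\[\int\chi_p(y_S)\,F_{S^c}^p\,\omega(L_S)\rho_S\,dx.\]
This is at most $0$, by (\ref{AS}) and Theorem \ref{known}(iii).

By Fubini's theorem, $\int F^pL_S^{a-1}\rho_S\,dx=a^{-1}\int L_S^a\,dF^p<\infty$, and likewise for $L$. So the second line becomes
\[\frac1{a(p-1)}\int\Big\{\sum_Sw_S(\lambda_SL_S)^a-L^a\Big\}\,dF^p.\]
By Jensen's inequality, the integrand is nonnegative if $a\ge1$ and nonpositive if $a\le1$. Since $(a-1)/(p-1)=1+\xi\le0$, this term is also at most $0$. This proves (\ref{goal}).
\end{proof}

\appendix
\section{}

\begin{thm}\label{known}
\begin{itemize}
\item[(i)] (Pr\'ekopa, 1973) A log-concave pdf has a log-concave df and a log-concave survival function. In particular, its failure rate is nondecreasing.
\item[(ii)] (Pinsker) For probability vectors on two points, $D(q\|w)\ge2(q_1-w_1)^2$.
\item[(iii)] (Chebyshev) If $u$ and $W$ are nondecreasing, $u(X)$ is integrable and $W$ is bounded, then $\operatorname{Cov}(u(X),W(X))\ge0$. If $W$ is strictly increasing, equality holds only when $u(X)$ is almost surely constant.
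\end{itemize}
\end{thm}

\begin{thm}\label{gauss}
Let $\mathcal N$ be the standard normal df.
\begin{itemize}
\item[(i)] (Sampford, 1953) The failure rate $\mathcal N'/(1-\mathcal N)$ is convex.
\item[(ii)] (Ehrhard, 1983) If $F$ is the df of the almost surely finite supremum of a countable Gaussian family, then $\mathcal N^{-1}\circ F$ is concave on $\{F>0\}$.
\end{itemize}
\end{thm}

\end{document}
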